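# Approximate Set-Theoretic Completeness for Epistemic Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-theoretic completeness theorem says that an operator on events obeying certain axioms is the knowledge operator of a frame. We ask whether such theorems survive when the worlds form a finite probability space and each instance of an axiom may fail with probability $\varepsilon$. Consider the eight systems obtained by adding some of truth, positive introspection, and negative introspection to the basic axioms. Exactly two of them, **K45** and **S5**, survive with a bound independent of the space. For these two, the operator is within $O(\varepsilon)$ of the knowledge operator of an appropriate frame, on every event. For **S4**, we construct operators on $n$ worlds with $\varepsilon=O(1/\log n)$ whose distance from every knowledge operator is at least $1/2-o(1)$, and others whose distance exceeds $\varepsilon$ by a factor $\Omega(\sqrt n/\log^2 n)$. The positive result fails on countable spaces. It also fails if the conjunction axiom is weakened to monotonicity.

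## 1 Introduction

An agent's information can be described by a binary relation $R$ on a set $W$ of worlds, or by the operator
$$\mathsf K_R(E)=\{w: R(w)\subseteq E\}$$
on events, where $R(w)$ is the set of worlds considered possible at $w$. Set-theoretic completeness theorems recover the relation from axioms on the operator. Aumann (1999) did this for partitions. Halpern (1999) did it for the frames of **K**, **T**, **S4**, and **K45** as well.

These theorems require every instance of every axiom to hold at every world. In applications, however, $W$ usually carries a probability. Suppose that each instance holds with probability at least $1-\varepsilon$, where the exceptional worlds may depend on the instance. Is there one relation that predicts what the agent knows about each event, with high probability?

We cannot simply discard the exceptional worlds. There are exponentially many instances, and every world may be exceptional for one of them. Nor can we ignore improbable events. Adding one improbable world to $E$ can change $\mathsf K_R(E)$ from $\emptyset$ to $W$.

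In this paper I determine which of the completeness theorems for epistemic logic tolerate such errors.

- If $W$ is finite and the conjunction axiom and both introspection axioms hold up to $\varepsilon$, then a transitive Euclidean relation predicts the agent's knowledge up to $C\varepsilon$. The constant $C$ depends on neither $W$ nor the probability. If the truth axiom also holds up to $\varepsilon$, we get a partition.
- If either introspection axiom is omitted, no bound that depends only on $\varepsilon$ tends to zero with $\varepsilon$. For **S4**, a bound $C(n)\varepsilon$ on $n$ equiprobable worlds requires $C(n)=\Omega(\sqrt n/\log^2 n)$ for infinitely many $n$.

The dividing line differs from the one that Halpern found for exact axioms on infinite sets. He showed that monotonicity, truth, and negative introspection force an operator to preserve all intersections. Positive introspection is redundant there, and the conclusion fails for **K45**. For approximate axioms on finite sets, truth is unnecessary and positive introspection is essential.

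I know of no earlier quantitative version of these theorems. The closest results belong to the theory of Ulam stability. Kalton and Roberts (1983) proved that nearly additive set functions are near additive ones. Farah (1998) proved that a map between finite Boolean algebras that nearly preserves unions *and complements*, in measure, is near a homomorphism. Knowledge operators do not preserve complements, so a result of this kind supplies only the first step of the proof below. Section 3 shows that preserving unions alone is not enough.

Filmus, Lifshitz, Minzer, and Mossel (2020) proved that a Boolean function that nearly preserves conjunctions is near a conjunction or a constant. Their hypothesis and conclusion concern uniformly random arguments, whereas mine concern all events. Kitaev (2024) proved a dimension-free stability theorem for finite-dimensional approximate $C^*$-algebras. Like him, I alternate between enlarging an exact structure and reducing its error. His errors are small in norm, while here they can be arbitrary on a small set.

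Section 2 gives the definitions and the classification. Section 3 proves the lower bounds. Section 4 proves the upper bound and gives examples that delimit it. Section 5 concludes.

## 2 Exact and Approximate Completeness

### 2.1 The Exact Case: A Review

An *operator* is any map $\mathsf K:2^W\to2^W$. It is *relational* if it is $\mathsf K_R$ for some $R$. I write $\neg$ for complement and keep Halpern's names for the axioms:

- **A1** (conjunction). $\mathsf K(E)\cap\mathsf K(F)=\mathsf K(E\cap F)$.
- **A2** (truth). $\mathsf K(E)\subseteq E$.
- **A3** (positive introspection). $\mathsf K(E)\subseteq\mathsf K(\mathsf K(E))$.
- **A4** (negative introspection). $\neg\mathsf K(E)\subseteq\mathsf K(\neg\mathsf K(E))$.

A2, A3, and A4 correspond to $R$ being reflexive, transitive, and Euclidean, respectively. (A relation is *Euclidean* if $v,v'\in R(w)$ implies $v'\in R(v)$.) Let $\mathcal A\subseteq\{\mathrm{A2},\mathrm{A3},\mathrm{A4}\}$ and let $W$ be finite. An operator satisfies $\mathsf K(W)=W$, A1, and $\mathcal A$ iff it is $\mathsf K_R$ for a relation with the properties corresponding to $\mathcal A$ (Halpern 1999, Theorem 2.6 and its proof). The systems **S4**, **K45**, and **S5** are the cases $\{\mathrm{A2},\mathrm{A3}\}$, $\{\mathrm{A3},\mathrm{A4}\}$, and $\{\mathrm{A2},\mathrm{A3},\mathrm{A4}\}$.

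### 2.2 The Approximate Case

Let $\mu$ be a probability on $W$. An inclusion $X\subseteq Y$ fails on $X-Y$, and an equation $X=Y$ fails on $X\triangle Y$. The *defect* of $\mathsf K$ in an axiom is the supremum, over all instances, of the probability that the instance fails. The *distance* between two operators is
$$d(\mathsf K,\mathsf K')=\sup_E\mu(\mathsf K(E)\triangle\mathsf K'(E)).$$

Say that $\mathcal A$ is *robust* if for every $\delta>0$ there is an $\varepsilon>0$ with the following property. On every finite probability space, each operator with $\mathsf K(W)=W$ and defect at most $\varepsilon$ in A1 and the axioms of $\mathcal A$ is within distance $\delta$ of some $\mathsf K_R$, where $R$ has the properties corresponding to $\mathcal A$.

**Theorem 2.1:** *A set $\mathcal A\subseteq\{\mathrm{A2},\mathrm{A3},\mathrm{A4}\}$ is robust iff it contains both A3 and A4.*

**Proof:** If A4 is missing, use Theorem 3.1. If A4 is present and A3 is missing, use Theorem 3.3. If both are present, use Theorem 4.1. ∎

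It is easier to work with the dual operator $DE=\neg\mathsf K(\neg E)$. The dual of $\mathsf K_R$ is $D_RE=\{w:R(w)\cap E\ne\emptyset\}$. Duality preserves distances and defects, and the axioms become
$$D(E\cup F)=DE\cup DF,\qquad E\subseteq DE,\qquad DDE\subseteq DE,\qquad D\neg DE\subseteq\neg DE.$$

## 3 Systems That Lack an Introspection Axiom

In this section $\mu$ is uniform and $n=|W|$.

### 3.1 Without Negative Introspection

Both lower bounds use the same construction. Let $W$ be the disjoint union of a set $O$ of *observers* and a set $I$ of *items*. Give each $o\in O$ a function $f_o:2^I\to\{0,1\}$ with $f_o(\emptyset)=0$, and put
$$DE=E\cup\{o\in O:f_o(E\cap I)=1\}.$$
Since $DE\cap I=E\cap I$, this operator satisfies $\mathsf K(W)=W$, A2, and A3 exactly. Put $T=E\cap I$ and $T'=F\cap I$. The instance of A1 for $E,F$ can fail only at observers with
$$f_o(T\cup T')\ne\max(f_o(T),f_o(T')).\tag{1}$$

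The first construction uses covering numbers, a standard source of submeasures that are far from measures (cf. Herer and Christensen 1975).

**Theorem 3.1:** *For infinitely many $n$, there is a monotone operator on $n$ equiprobable worlds that satisfies $\mathsf K(W)=W$, A2, and A3, has defect $O(1/\log n)$ in A1, and has distance at least $1/2-o(1)$ from every relational operator.*

**Proof:** Let $q$ be a large prime, $I=\mathbb F_q^2$, $k=\lfloor\sqrt q\rfloor$, and $L=\lfloor\log_2k\rfloor-1$. By a *line* I mean a nonvertical line. An *arc* is a translate of $\{(x,x^2):0\le x<k\}$. Let $\kappa(T)$ be the least number of lines covering $T$. A line meets an arc in at most two points, so arcs have $\kappa\ge k/2\ge2^L$.

Take $L$ groups of $q^3$ observers, numbered $0,\dots,L-1$. For $o$ in group $j$, let $f_o(T)=1$ iff $\kappa(T)>2^j$. Each $f_o$ is monotone, equals 0 on lines, and equals 1 on arcs. If (1) holds in group $j$ and $M=\max(\kappa(T),\kappa(T'))$, then
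$$M\le2^j<\kappa(T\cup T')\le2M.$$
At most one $j$ satisfies this. The defect is therefore at most $1/L=O(1/\log n)$.

Fix a relation $R$ and an observer $o$, and let $Y=R(o)\cap I$. If $|Y|\le q^{5/4}$, a random arc meets $Y$ with probability at most $k|Y|/q^2\le q^{-1/4}$.

Suppose instead that $|Y|>q^{5/4}$. The number of points of $Y$ on a random line has mean $|Y|/q$. Its variance is at most its mean, since the events that two distinct points lie on the line are independent or disjoint. By Chebyshev's inequality, the line misses $Y$ with probability at most $q/|Y|\le q^{-1/4}$.

Now let $T$ be a random line or a random arc, each with probability $1/2$. Every observer lies in $DT\triangle D_RT$ with probability at least $(1-q^{-1/4})/2$. Since $\mu(O)=1-o(1)$, some $T$ witnesses the required distance. ∎

**Theorem 3.2:** *For infinitely many $n$, there is an operator on $n$ equiprobable worlds that satisfies $\mathsf K(W)=W$, A2, and A3, has defect $O((\log^2n)/n)$ in A1, and has distance $\Omega(1/\sqrt n)$ from every relational operator.*

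**Proof:** Let $|I|=k$ be large and $s=\lceil3\log_2k\rceil$. Choose $I_1,\dots,I_k\subseteq I$, each of size at least $k/3$, such that no $s$ of them have $s$ common elements. Independent uniformly random subsets work with high probability: the second condition fails with probability at most $k^{2s}2^{-s^2}\le k^{-s}$.

Let $O=\{(j,z):z\in I_j\}$, so that $n=\Theta(k^2)$. Define
$$f_{(j,z)}(T)=1\quad\text{iff}\quad T\not\subseteq I_j,\ \text{ or }\ (z\in T\text{ and }|T|<s).$$
If (1) holds at $(j,z)$, then $T\cup T'\subseteq I_j$ and $|T\cup T'|\ge s$. This leaves fewer than $s$ choices of $j$. Moreover, $z$ must belong to one of $T,T'$ that has fewer than $s$ elements, which leaves fewer than $2s$ choices of $z$. The defect is thus at most $2s^2/n$.

The observer $(j,z)$ belongs to $D\{z\}$ but not to $DI_j$. Since $D_R$ is monotone, it disagrees with $D$ at this observer on one of these two sets. There are at most $2k$ such sets altogether. On one of them, the operators disagree at no fewer than $|O|/(2k)\ge k/6$ worlds. ∎

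### 3.2 Without Positive Introspection

When the axioms hold exactly, A3 follows from the other three. The next result shows that it cannot be omitted once errors are allowed.

**Theorem 3.3:** *For every $n\ge3$, there is a reflexive relation on $n$ equiprobable worlds whose operator has defect at most $1/n$ in A4 and distance at least $(n-2)/(4n)$ from $\mathsf K_R$ for every Euclidean $R$.*

**Proof:** Let $W=O\cup\{z\}$ with $z\notin O$. At $z$, all worlds are considered possible. At $o\in O$, only $o$ and $z$ are. If $E\ne\emptyset$, then $z\in DE$, so $D\neg DE\subseteq\neg DE\cup\{z\}$. Also $D\emptyset=\emptyset$. This gives the bound on the defect.

Suppose that $R$ is Euclidean and its operator is at distance $\delta$. Since $D\{z\}=W$, at most $\delta n$ worlds $o\in O$ have $z\notin R(o)$. Next let $T$ be a uniformly random subset of $O$, so that $DT\cap O=T$. If $o\notin R(o)$, then $o\in DT\triangle D_RT$ with probability $1/2$. Hence there are at most $2\delta n$ such worlds.

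The set $G=\{o\in O:o,z\in R(o)\}$ therefore has at least $n-1-3\delta n$ elements. Two applications of the Euclidean property give $G\subseteq R(z)$ and then $G\times G\subseteq R$. For $o\in G$, we have $D_R\{o\}\supseteq G$ and $D\{o\}=\{o,z\}$. Thus $|G|\le\delta n+1$, and the bound follows. ∎

## 4 Systems with Both Introspection Axioms

**Theorem 4.1:** *There is an absolute constant $C$ with the following property. If an operator $\mathsf K$ on a finite probability space has defect at most $\varepsilon$ in A1, A3, and A4, then $d(\mathsf K,\mathsf K_R)\le C\varepsilon$ for some transitive Euclidean relation $R$. If its defect in A2 is also at most $\varepsilon$, then $R$ can be taken to be an equivalence relation.*

The plan is to find a finest partition whose blocks the agent can tell apart. Refining by one event at a time would lose $O(\varepsilon)$ at each of unboundedly many steps. A fixed-point argument and a minimax argument replace that induction.

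Fix $\mathsf K$ as in the theorem. We may assume that $\varepsilon>0$, since there are only finitely many relations on $W$. Axiom A2 is used only in the last paragraph of the proof. All constants in $O(\cdot)$ are absolute. Write $X\lesssim Y$ if $\mu(X-Y)=O(\varepsilon)$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Write $[P]$ for the truth value of $P$.

### 4.1 Labelings and Readings

By A1, $E\subseteq F$ implies $\mu(DE-DF)\le\varepsilon$. This needs a true inclusion; $E\lesssim F$ would not suffice. Applying it to $\emptyset\subseteq\neg D\emptyset$ and using A4 gives $\mu(D\emptyset)\le2\varepsilon$. A1 also gives
$$E\triangle F\subseteq B\quad\Longrightarrow\quad\mu(DE\triangle DF)\le\mu(DB)+O(\varepsilon).\tag{2}$$

Let $S=DW$. For every $E$, we have $DE\lesssim S\lesssim DE\cup D\neg E$. Define
$$\partial E=DE\cap D\neg E,$$
the event that the agent is uncertain whether $E$ holds. Since $D(E\cup F)\lesssim DE\cup DF$ and $D\neg(E\cup F)\lesssim D\neg E\cap D\neg F$, we have
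$$\partial\neg E=\partial E,\qquad\partial(E\cup F)\lesssim\partial E\cup\partial F.\tag{3}$$
The same bound follows for intersections and symmetric differences.

If $B=\partial E$, then $DB\lesssim DDE\cap DD\neg E$ and $D\neg B\lesssim D\neg DE\cup D\neg D\neg E$. So A3 and A4 give
$$DB\lesssim B,\qquad D\neg B\lesssim\neg B,\qquad\partial B\approx\emptyset\qquad\text{for }B=\partial E.\tag{4}$$

**Lemma 4.2:** *Let $\eta\ge\varepsilon$, and let $U=\beta(U_1,\dots,U_k)$ be a Boolean combination of events with $\mu(\partial U_i)\le\eta$, where $k$ is bounded by an absolute constant. Then $\mu(\partial U)=O(\eta)$, and*
$$[w\in DU]=\beta([w\in DU_1],\dots,[w\in DU_k])$$
*for all $w\in S$ outside a set of measure $O(\eta)$.*

**Proof:** Induct on an expression for $\beta$ in unions and complements. The first claim follows from (3). For the second, use A1 for unions. For complements, note that $D\neg E$ and $S-DE$ differ on a set of measure at most $\mu(\partial E)+O(\varepsilon)$. ∎

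A *labeling* is a map $a$ from $W$ to a finite set $\Lambda$. An *$a$-event* is a set $a^{-1}(X)$ with $X\subseteq\Lambda$. For a *random* $a$-event, $X$ is chosen uniformly. The *leak* of $a$ is the maximum of $\mu(\partial U)$ over all $a$-events $U$.

A *reading of $a$ with error $\eta$* is a map $\hat a:S\to\Lambda$ such that, for every $X\subseteq\Lambda$,
$$\mu\{w\in S:[w\in D(a^{-1}X)]\ne[\hat a(w)\in X]\}\le\eta.$$
Intuitively, at $w$ the agent believes that the label is $\hat a(w)$. For any function $\varphi$ on labels, $\varphi\circ\hat a$ is a reading of $\varphi\circ a$ with the same error.

Part (a) of the next lemma is a form of Farah's theorem. I derive it from the linearity test (Blum, Luby, and Rubinfeld 1993; Bellare et al. 1996): if $g:\mathbb F_2^N\to\mathbb F_2$ violates $g(x+y)=g(x)+g(y)$ on a fraction $r$ of all pairs, then $g$ differs from some linear function on at most a fraction $r$ of all points.

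**Lemma 4.3:** *Let $\eta\ge\varepsilon$.*

*(a) A labeling with leak at most $\eta$ has a reading with error $O(\eta)$.*

*(b) Two readings of the same labeling with error $\eta$ differ on a set of measure at most $4\eta$.*

**Proof:** For (a), put $g_w(X)=[w\in D(a^{-1}X)]\in\mathbb F_2$ for $w\in S$. By Lemma 4.2, for each $X$ and $Y$, the equations
$$g_w(X\triangle Y)=g_w(X)+g_w(Y),\qquad g_w(X\cap Y)=g_w(X)g_w(Y)$$
hold outside a set of measure $O(\eta)$. The linearity test gives sets $T_w\subseteq\Lambda$ such that $g_w$ differs from $\chi_w(X)=|X\cap T_w|\bmod2$ on a fraction $r_w$ of the sets $X$, where $\sum_w\mu(w)r_w=O(\eta)$.

Write a fixed $X$ as $Y\triangle(X\triangle Y)$ and average over $Y$. It follows that, for *every* $X$, we have $g_w(X)=\chi_w(X)$ outside a set of measure $O(\eta)$. Since $g_w(\Lambda)=1$, the worlds with $T_w=\emptyset$ have measure $O(\eta)$.

If $|T_w|\ge2$, then $\chi_w(X\cap Y)+\chi_w(X)\chi_w(Y)$ is a nonzero bilinear form, so it equals 1 for at least a quarter of the pairs $X,Y$. These worlds therefore also have measure $O(\eta)$. Let $\hat a(w)$ be the element of $T_w$ when $|T_w|=1$, and arbitrary otherwise.

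For (b), a random $X$ separates two distinct labels with probability $1/2$. ∎

The next lemma reduces the leak to a level that does not depend on its initial value.

**Lemma 4.4:** *There is an absolute constant $c\ge2$ with the following property. Let $a$ have leak at most $\eta$, where $\eta\ge\varepsilon$, and let $*$ be any label, old or new. Then there is a labeling $a'$ with leak at most $c\varepsilon$ such that $a'(z)\in\{a(z),*\}$ for all $z$. Moreover, every reading of $a$ with error $\eta'$ is a reading of $a'$ with error $\eta'+O(\eta)$.*

**Proof:** Let $\ell(w)$ be the probability that $w\in\partial U$ for a random $a$-event $U$, and let $V_a=\{w:\ell(w)>1/4\}$. By averaging, for every event $Y$,
$$\mu(V_a-Y)\le4\max_U\mu(\partial U-Y),\tag{5}$$
where $U$ ranges over the $a$-events.

Take independent random $a$-events $U_1,U_2$, and let $U_3=U_1\triangle U_2$. The three are pairwise independent, so
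$$\Pr\big(w\in\partial U_3-(\partial U_1\cup\partial U_2)\big)\ge\ell(w)-2\ell(w)^2.$$
The right side is at least $\ell(w)/2$ outside $V_a$. By (3), it follows that $\sum_{w\notin V_a}\mu(w)\ell(w)=O(\varepsilon)$. Any fixed $a$-event $U$ equals $U_1\triangle(U\triangle U_1)$, and both terms are distributed as random $a$-events. Using (3) again,
$$\partial U\lesssim V_a\quad\text{for every }a\text{-event }U.\tag{6}$$
The error in (6) does not depend on $\eta$.

Let $v=\mu(V_a)$. By averaging, there is an $a$-event $U_0$ such that $B_0=\partial U_0$ satisfies $\mu(B_0\cap V_a)\ge v/4$. By (4) and (6), $\mu(DB_0)\le v+O(\varepsilon)$. Obtain $a_1$ from $a$ by relabeling $B_0$ with $*$.

Each $a_1$-event or its complement has the form $U-B_0$ for an $a$-event $U$. By (3), (4), and (6),
$$\partial(U-B_0)\lesssim\partial U\cup\partial B_0\lesssim V_a,\qquad\partial(U-B_0)\lesssim D\neg B_0\lesssim\neg B_0.$$
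Apply (5) to $a_1$ with $Y=V_a-B_0$. This gives $\mu(V_{a_1})\le3v/4+c'\varepsilon$, for an absolute constant $c'\ge1$.

Repeat this step as long as $v>8c'\varepsilon$. Each repetition multiplies $v$ by at most $7/8$. By (6), the final labeling $a'$ has leak at most $c\varepsilon$ for an absolute constant $c$.

Let $B$ be the union of the relabeled sets $B_j$, and let $v_j$ be the corresponding values of $v$. Then
$$\mu(DB)\le2\varepsilon+\sum_j(\mu(DB_j)+\varepsilon)=O\Big(\varepsilon+\sum_jv_j\Big)=O(\eta),$$
because each $v_j>\varepsilon$ and, by (5), $v_0\le4\eta$. The claim about readings now follows from (2). ∎

Call a labeling *tight* if its leak is at most $c\varepsilon$. Constant labelings are tight.

### 4.2 Combining Two Labelings

We next show that an agent who can read two labelings can read them jointly. Lemma 4.2 does not suffice, since an event defined from a pair of labels may be a union of arbitrarily many rectangles.

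Instead, we run a random process that learns the pair a few bits at a time and records its progress in a counter. We want the distribution of the counter to be far from stationary until the pair has been learned. Taking one plus the maximum of two independent counters would achieve this. However, Lemma 4.2 allows us to combine only a bounded number of bits about different counters. That is enough to test equality by hashing, but not to compare sizes. The following rule uses only equality tests. It adapts the idea of Lin and Sternfeld's (1985) Lipschitz maps without approximate fixed points.

**Lemma 4.5:** *Let $\tau=10^{-3}$, $m=100/\tau^3$, and $\mathbb N=\{0,1,\dots\}$. There is a function $f:\mathbb N^m\to\mathbb N$ with these properties.*

*(a) Knowing only which of the equations $k_j=k_i+s$ hold, for $1\le i,j\le m$ and $0\le s\le4$, one can either announce that $f(k_1,\dots,k_m)=0$, or name an index $i$ and an integer $s\le5$ such that $f(k_1,\dots,k_m)=\max(0,k_i+s)$.*

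*(b) For every finitely supported distribution $p$ on $\mathbb N$, there is a set $F$ with $p(F)\le1-\tau$ such that $\Pr(f(k_1,\dots,k_m)\in F)\ge1-\tau/4$ when the $k_i$ are independent samples from $p$.*

**Proof:** A *window* is a set of five consecutive integers. For a distribution $p$, let $\sigma(p)$ be one minus the largest mass of a window.

Let $p'$ be the empirical distribution of $k_1,\dots,k_m$. Some window of largest $p'$-mass has the form $J'=\{k_i,\dots,k_i+4\}$; take the least such $i$. Let $M'$ be the mean of $p'$ conditioned on $J'$, and define
$$f=\begin{cases}\lceil M'\rceil+1&\text{if }\sigma(p')\le2\tau\quad\text{(forward)},\\ \max(0,\lfloor M'\rfloor-1)&\text{if }2\tau<\sigma(p')\le5\tau\quad\text{(backward)},\\ 0&\text{otherwise.}\end{cases}$$
The equations in (a) determine $\sigma(p')$, $i$, and $M'-k_i$. This proves (a).

For (b), the expectation of $\sum_k(p'(k)-p(k))^2$ is at most $1/m$. So, with probability at least $1-\tau/4$, we have $|p'(k)-p(k)|\le\tau/5$ for all $k$. Assume this from now on. Then $|\sigma(p')-\sigma(p)|\le\tau$.

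Fix a window $J$ of largest $p$-mass, and let $M$ be the mean of $p$ conditioned on $J$. Suppose that $\sigma(p')\le5\tau$. Then $p(J)\ge1-6\tau$, and the total variation distance between $p$ and $p'$ is at most $7\tau$. Hence $J$ and $J'$ overlap, and the two conditional distributions are at distance at most $18\tau$. It follows that $|M-M'|\le8\cdot18\tau<1/2$.

Thus a forward value is at least $M+1/2$, a backward value is 0 or at most $M-1/2$, and both lie strictly within $5/2$ of $M$.

All points of $J$ are within 4 of the conditional mean $M$. So each of the sets $\{k\ge M+1/2\}$ and $\{k\le M-1/2\}$ has conditional mass at most $8/9$. If $\sigma(p)\le6\tau$, each has $p$-mass at most $9/10$. There are now four cases.

- If $\sigma(p)\le\tau$, the move is forward. Take $F=\{k\ge M+1/2\}$.
- If $\tau<\sigma(p)\le4\tau$, the move is forward or backward. Take $F=\{k:|k-M|<5/2\}$.
- If $4\tau<\sigma(p)\le6\tau$, the move is not forward. Take $F=\{k\le M-1/2\}$ if $M\ge1/2$, and $F=\{0\}$ otherwise.
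- If $\sigma(p)>6\tau$, then $f=0$. Take $F=\{0\}$.

In each case $f\in F$. Also, either $p(F)\le9/10$, or $F$ lies in a window and $\sigma(p)>\tau$. So $p(F)\le1-\tau$. ∎

**Proposition 4.6:** *Let $\eta\ge\varepsilon$. If $a$ and $b$ have leak at most $\eta$, then the labeling $t(z)=(a(z),b(z))$ has leak $O(\eta)$.*

**Proof:** The axioms also hold with defect $\eta$, so we may assume that $\eta=\varepsilon$. Let $\Lambda_a,\Lambda_b$ be the label sets, $\Gamma=\Lambda_a\times\Lambda_b$, and $N=|\Gamma|$.

A *record* is a pair $(A,k)$, where $A\subseteq\Gamma$ is a set of candidates and $k\in\{0,\dots,N-|A|\}$ is a counter. It is *finished* if $|A|\le1$. Let $*=(\Gamma,0)$. A *state* is a tight labeling $x$ by records such that, for every $z\in W$, the candidates of $x(z)$ include $t(z)$. There are finitely many states, and the constant labeling $*$ is one. Fix readings $\hat a$, $\hat b$, and $\hat x$ for every state $x$, all with error $O(\varepsilon)$. Write $\hat t=(\hat a,\hat b)$.

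*The update.* Choose absolute constants $r,H$ with $5\cdot2^{-r}+5m^2/H\le\tau/4$. Independently and uniformly, choose sets $X_l\subseteq\Lambda_a$ and $Y_l\subseteq\Lambda_b$ for $1\le l\le5r$, and a function
$$\psi:\{0,\dots,N+4\}\to\{1,\dots,H\}.$$
The *test bits* of $g=(g_1,g_2)\in\Gamma$ are the values $[g_1\in X_l]$ and $[g_2\in Y_l]$.

For $g\in\Gamma$ and records $\rho_i=(A_i,k_i)$, define a record $G(g,\rho_1,\dots,\rho_m)$ as follows.

1. If some $\rho_i$ is finished, return the first such record.
2. Otherwise apply the rule of Lemma 4.5(a), treating $k_j=k_i+s$ as true iff $\psi(k_j)=\psi(k_i+s)$. If these equations fit no tuple of counters, or the rule announces 0, return $*$.
3. If the rule names $(i,s)$, let $A$ consist of the elements of $A_i$ with the same test bits as $g$. Return $\big(A,\min(\max(0,k_i+s),N-|A|)\big)$.

Consider the list consisting of the test bits of $g$, the values $\psi(k_i+s)$ for $0\le s\le4$, and the information about which records are finished. It has boundedly many possible values, and each entry depends on only one of $g_1,g_2,\rho_1,\dots,\rho_m$. Once the list is fixed, $G$ depends on at most one record. Hence, for any set $Z$ of records, the condition $G\in Z$ is a Boolean combination of boundedly many conditions on single arguments.

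Given states $x_1,\dots,x_m$, put
$$y(z)=G(t(z),x_1(z),\dots,x_m(z)),\qquad\hat y(w)=G(\hat t(w),\hat x_1(w),\dots,\hat x_m(w)).$$
By Lemma 4.2, $y$ has leak $O(\varepsilon)$, and $\hat y$ is a reading of it with error $O(\varepsilon)$. The candidates of $y(z)$ always include $t(z)$. Lemma 4.4, with label $*$, therefore turns $y$ into a state $x'$; fix one such $x'$ for each $y$. By Lemmas 4.4 and 4.3(b), for every outcome of the random choices,
$$\mu\{w\in S:\hat x'(w)\ne\hat y(w)\}=O(\varepsilon).\tag{7}$$

*The fixed point.* If $x_1,\dots,x_m$ are drawn independently from a distribution $\lambda$ on states, then the distribution of $x'$ depends continuously on $\lambda$. By Brouwer's theorem, we can choose $\lambda$ so that $x'$ also has distribution $\lambda$.

Fix $w\in S$. For $x$ drawn from $\lambda$, let $u=u(w)$ be the probability that $\hat x(w)$ is unfinished, and let $p$ be the distribution of its counter. Let $e=e(w)=\Pr(\hat x'(w)\ne\hat y(w))$. By step 1, $u\le u^m+e$, and hence
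$$u(1-u)\le e.\tag{8}$$

Now consider the computation of $\hat y(w)$ from unfinished records $\hat x_i(w)=(A_i,k_i)$. Hashing misjudges some equation with probability at most $5m^2/H$. As long as two candidates remain in step 3, one of them differs from $\hat t(w)$, and the next pair $X_l,Y_l$ removes it with probability at least $1/2$. Divide the tests into five groups of $r$. Except with probability $5\cdot2^{-r}$, either $|A|\le1$ or $|A|\le|A_i|-5$. In the latter case $N-|A|\ge k_i+5$, so the cap on the counter has no effect.

Consequently, the counter of $\hat x'(w)$ is $f(k_1,\dots,k_m)$ unless one of the following happens:

- hashing or candidate removal fails, which has probability at most $\tau/4$;
- $\hat x'(w)\ne\hat y(w)$, which has probability $e$;
- one of $\hat x_1(w),\dots,\hat x_m(w),\hat x'(w)$ is finished, which has probability at most $(m+1)(1-u)$.

But this counter has distribution $p$. For the set $F$ of Lemma 4.5(b), we get
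$$1-\tau\ge p(F)\ge1-\tau/2-e-(m+1)(1-u).$$
Thus $\tau/2\le e+(m+1)(1-u)$. Multiplying by $u$ and using (8) gives $u\le2(m+2)e/\tau$. By (7),
$$\sum_{w\in S}\mu(w)u(w)=O(\varepsilon).$$

So there is a state $x$ whose reading is unfinished only on a set of measure $O(\varepsilon)$. Let $B=\{z:x(z)\text{ is unfinished}\}$. By the definition of a reading, and since $DB\lesssim S$, we have $\mu(DB)=O(\varepsilon)$. Outside $B$, the record $x(z)$ determines $t(z)$. Every $t$-event therefore agrees with an $x$-event outside $B$. Applying (2) to these events and their complements shows that $t$ has leak $O(\varepsilon)$. ∎

### 4.3 Constructing the Relation

A finite directed set has a greatest element. We need an approximate version of this fact whose error is independent of the size of the set. The proof uses what social choice theory calls a maximal lottery (Fishburn 1984).

**Lemma 4.7:** *Let $\mathcal H$ be a finite nonempty set of real functions on $S$. Suppose that for all $f,g\in\mathcal H$ there is an $h\in\mathcal H$ with $\mu\{h<\max(f,g)\}\le\eta$. Then some $f^*\in\mathcal H$ satisfies $\mu\{g>f^*\}\le14\eta$ for all $g\in\mathcal H$.*

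**Proof:** Put $\langle f,g\rangle=\sum_{w\in S}\mu(w)\operatorname{sgn}(f(w)-g(w))$. This payoff is antisymmetric. By the minimax theorem, there is a distribution $\lambda$ on $\mathcal H$ with $\mathbb E_{f\sim\lambda}\langle h,f\rangle\le0$ for all $h\in\mathcal H$. For independent samples $f_1,f_2,f_3$, the hypothesis then gives
$$\mathbb E\langle\max(f_1,f_2),f_3\rangle\le2\eta.$$

For three numbers that are not all equal, the average of $\operatorname{sgn}(\max(r_1,r_2)-r_3)$ over their permutations is $1/3$. For three equal numbers it is 0. Hence $\mathbb E\,\mu\{f_1\ne f_2\}\le6\eta$.

Choose $f^*$ with $\mathbb E_{f\sim\lambda}\,\mu\{f\ne f^*\}\le6\eta$. Then $\langle h,f^*\rangle\le12\eta$ for all $h\in\mathcal H$. Given $g$, take the $h$ that the hypothesis supplies for $f^*$ and $g$. We get
$$\mu\{g>f^*\}=\langle\max(f^*,g),f^*\rangle\le\langle h,f^*\rangle+2\eta\le14\eta.\qquad∎$$

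**Proof of Theorem 4.1:** Regard a partition $\mathcal P$ as the labeling that sends each world to its block. For each partition, fix a reading $\pi_{\mathcal P}:S\to\mathcal P$ as in Lemma 4.3(a). Below, "most $w$" means all $w\in S$ outside a set of measure $O(\varepsilon)$.

I first claim that if $\mathcal P$ and $\mathcal Q$ have leak $O(\varepsilon)$, then there is a tight partition $\mathcal R$ with
$$\pi_{\mathcal R}(w)\subseteq\pi_{\mathcal P}(w)\cap\pi_{\mathcal Q}(w)\quad\text{for most }w.\tag{9}$$
By Proposition 4.6, the common refinement $\mathcal T$ has leak $O(\varepsilon)$. Sending $w$ to the $\mathcal P$-block that contains $\pi_{\mathcal T}(w)$ gives a reading of $\mathcal P$, and similarly for $\mathcal Q$. By Lemma 4.3(b), (9) holds with $\mathcal T$ in place of $\mathcal R$.

Apply Lemma 4.4 to $\mathcal T$ with a new label, and let $\mathcal R$ consist of the nonempty fibers of the resulting labeling. Both $\pi_{\mathcal T}$ and the map sending $w$ to the label of $\pi_{\mathcal R}(w)$ are readings of this labeling with error $O(\varepsilon)$. So $\pi_{\mathcal R}(w)\subseteq\pi_{\mathcal T}(w)$ for most $w$, which proves the claim.

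By (9), Lemma 4.7 applies to the functions $w\mapsto-|\pi_{\mathcal P}(w)|$ for tight $\mathcal P$. It gives a tight partition $\mathcal P$, with reading $\pi$, such that for each tight $\mathcal R$,
$$|\pi_{\mathcal R}(w)|\ge|\pi(w)|\quad\text{for most }w.\tag{10}$$
Define $R_0(w)=\pi(w)$ for $w\in S$, and $R_0(w)=\emptyset$ otherwise. Write $D_0$ for $D_{R_0}$.

*The operators $D$ and $D_0$ are close.* Fix $E$, and let $U$ be the union of the blocks of $\mathcal P$ that meet $E$. Then
$$DE\lesssim DU\approx D_0U=D_0E.$$
For the converse, let $F=E\cup DE$. By A1, A3, and A4,
$$DF\lesssim DE\cup DDE\lesssim DE,\qquad D\neg F\lesssim D\neg DE\lesssim\neg DE.$$
So the partition $\mathcal Q$ generated by $F$ has leak $O(\varepsilon)$. Take $\mathcal R$ as in (9). By (9) and (10), $\pi(w)=\pi_{\mathcal R}(w)\subseteq\pi_{\mathcal Q}(w)$ for most $w$. If such a $w$ lies in $D_0E$, then $\pi_{\mathcal Q}(w)$ meets $E$, and so equals $F$. Hence $D_0E\lesssim DF\lesssim DE$.

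*Making the relation transitive and Euclidean.* For each block $P\in\mathcal P$, put
$$\alpha_P=\mu\{z\in P:R_0(z)\ne P\},\qquad\beta_P=\mu\{w:R_0(w)=P\}.$$
Let $U$ be a union of blocks. Then
$$D(U-DU)\lesssim DU\cap D\neg DU\approx\emptyset,\qquad D(DU-U)\lesssim DDU\cap D\neg U\lesssim\partial U\approx\emptyset.$$
Thus $D_0(U\triangle DU)\approx\emptyset$. In other words, the blocks that meet $U\triangle DU$ have total $\beta$-weight $O(\varepsilon)$. On all other blocks, $U$ agrees with $DU$. Put $y_P=\mu(P\cap(U\triangle D_0U))$. Since $DU\approx D_0U$, we obtain
$$\sum_P\min(\beta_P,y_P)=O(\varepsilon).$$

Now choose $U$ uniformly among the unions of blocks. Then $0\le y_P\le\alpha_P$ and $\mathbb E\,y_P=\alpha_P/2$. When $\alpha_P>0$, we also have $\min(\beta_P,y_P)\ge(y_P/\alpha_P)\min(\alpha_P,\beta_P)$. Taking expectations gives
$$\sum_P\min(\alpha_P,\beta_P)=O(\varepsilon).\tag{11}$$

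Call $P$ *good* if $\alpha_P\le\beta_P$. If $z$ lies in a good block $P$, set $R(z)=P$. For any other $z$, set $R(z)=R_0(z)$ if this is a good block, and $R(z)=\emptyset$ otherwise. By (11), $R(z)=R_0(z)$ outside a set of measure $O(\varepsilon)$, so $d(\mathsf K,\mathsf K_R)=O(\varepsilon)$. Whenever $z'\in R(z)$, we have $R(z')=R(z)$. Hence $R$ is transitive and Euclidean.

Finally, suppose that the defect in A2 is at most $\varepsilon$. Let $Z$ be the set of worlds outside the good blocks. Then $Z\lesssim DZ\approx D_RZ=\emptyset$. Redefining $R(z)=\{z\}$ on $Z$ gives an equivalence relation and adds only $O(\varepsilon)$ to the distance. ∎

### 4.4 Limits of the Theorem

In the exact characterization of partitions, A1 can be weakened to monotonicity (Halpern 1999, Proposition 2.2), and $W$ can be infinite. Neither extension is possible for Theorem 4.1.

**Example 4.8:** Let $W=O\cup\{z_1,z_2\}$ consist of $n\ge3$ equiprobable worlds, with $|O|=n-2$. Let $\mathsf K(E)=E$ if $E$ is $O\cup\{z_1\}$, $O\cup\{z_2\}$, or $W$, and let $\mathsf K(E)=\emptyset$ otherwise. This operator is monotone and satisfies A2 and A3. Its defect in A4 is $1/n$, since $\neg\mathsf K(E)$ is either $W$ or has at most one element.

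A relational operator satisfies A1. At each world of $O$, it must therefore disagree with $\mathsf K$ on one of $O\cup\{z_1\}$, $O\cup\{z_2\}$, and $O$. Its distance from $\mathsf K$ is at least $(n-2)/(3n)$. ∎

The same example shows that the linear dependence on $\varepsilon$ in Theorem 4.1 is optimal. Give $W$ total probability $\varepsilon$, and add one world $w_0$ with $w_0\in\mathsf K(E)$ iff $w_0\in E$. At the old worlds, let $\mathsf K$ ignore $w_0$. All defects are now at most $\varepsilon$, and the distance from every relational operator is at least $\varepsilon/9$.

**Example 4.9:** This is a variant of Halpern's Example 2.4. Let $W=\mathbb N$ and $0<\varepsilon<1$, and let $\mu$ be a countably additive probability with full support and $\mu(0)=1-\varepsilon$. Let $\mathsf K(E)=E$ if $E$ is cofinite and contains 0, and let $\mathsf K(E)=\emptyset$ otherwise. Then A1, A2, and A3 hold. The defect in A4 is at most $\varepsilon$, since $\neg\mathsf K(E)$ either is $W$ or omits 0.

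Suppose that $d(\mathsf K,\mathsf K_R)<1-\varepsilon$. Then the operators agree at 0 on every event. So $R(0)$ lies in every cofinite set containing 0, and hence $0\in\mathsf K_R(\{0\})$. But $\mathsf K(\{0\})=\emptyset$. Every relational operator is therefore at distance at least $1-\varepsilon$. ∎

## 5 Conclusion

On finite probability spaces, set-theoretic completeness for **K45** and **S5** tolerates errors with only a constant-factor loss. For the other six systems considered here, arbitrarily small defects are compatible with a constant distance from every intended model.

Two quantitative questions remain. The constant obtained in Theorem 4.1 is very large, and I have not tried to optimize it. For **S4** on $n$ equiprobable worlds, the ratio of distance to defect is at most $n$, since a nonzero defect is at least $1/n$. Theorem 3.2 shows that it can be $\Omega(\sqrt n/\log^2n)$, and I do not know its true order.
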